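# One Label per Well: Sharp Operator Preconditioning and Error Bounds for PINNs with Feynman–Kac Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A few pointwise labels, such as Monte Carlo Feynman–Kac (FK) estimates, can rescue the training of a physics-informed neural network (PINN). Tepakbong, Hu, Liu and Zhou (2026) bound the condition number of the supervised loss by assuming interpolation, and by assuming that the physics loss is well conditioned in the directions that the labels do not see. We prove an explicit bound that needs neither assumption. For metastable diffusion operators at temperature $\varepsilon$, we determine exactly how many labels are needed. With one label per well, the stability constant is of order $\log(1/\varepsilon)$; with fewer, it is at least $e^{c/\varepsilon}$. Given enough collocation points, we then obtain an $L^\infty$ error of order $n^{-1/2}+e_{\rm bias}$ from $n$ labels with bias $e_{\rm bias}$, uniformly in $\varepsilon$. The earlier $L^2$ bound is of order $n^{-\beta_0}+e_{\rm bias}^{1/2}$ with $\beta_0<1/4$. For smooth solutions, gradient descent on a randomly initialized $\tanh$ network attains our rate with resources polynomial in $1/\varepsilon$ and $n$, without a Polyak–Łojasiewicz assumption. No method has a better rate unless it uses exponentially many collocation points.

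## 1 Introduction

A PINN approximates the solution of a boundary value problem by minimizing its residual at sampled points [21]. This can fail badly even for linear equations. Tepakbong, Hu, Liu and Zhou [23] report relative errors close to one on a double-well escape problem, with both first- and second-order optimizers. Adding a few FK labels to the loss largely removes the failure.

They support the resulting FK-PINNs with two theorems. Their Theorem 5.4 bounds the condition number uniformly in the number $N$ of collocation points. Under the same hypotheses, their Theorem 6.2 bounds the $L^2$ error for a solution in $W^{s,\infty}$, up to logarithms, by

$$C\big(n^{-\beta_0}+e^{-cT}+e_{\rm bias}+e_{\rm bias}^{1/2}\big),\qquad \beta_0=\frac{s-2}{2d+4(s-2)},\tag{1.1}$$

where $T$ is the number of gradient steps.

### 1.1 What the Conditioning Bound Leaves Open

Both theorems rest on a compatibility condition: the physics loss must be coercive on the parameter directions that the labels miss. This condition is not verified for any equation, so the theorems do not say how many labels are needed or where to put them. Moreover, in the interpolation regime of their proofs, labels cannot lower the local condition number at a given minimizer (Proposition 2.1).

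### 1.2 Labels as Anchors

We study the effect of the labels on functions before introducing a network. In a metastable problem, a function with a tiny residual can be far from zero, but it is almost constant on each well. A single label fixes that constant. This gives an a priori inequality that applies to every architecture.

### 1.3 Contributions

1. **Conditioning without compatibility or interpolation.** Theorem 3.4 gives a bound, uniform in $N$, in which the contributions of the operator, the labels and the network are explicit.
2. **The exact number of labels.** For gradient-like drifts, reversible or not, one label per well reduces the stability constant from exponential to logarithmic in $1/\varepsilon$. The number of labels and the logarithm are both optimal (Theorems 3.3 and 3.5).
3. **Optimal dependence of the error on the labels.** Theorem 4.1 improves the rate, the bias term and the norm in (1.1). Theorem 4.2 proves the new bound for gradient descent with no assumption on the landscape. Proposition 4.3 gives a matching lower bound.

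## 2 Background and Problem Setup

### 2.1 PDE Setting

Fix integers $d\ge2$ and $s\ge3$, and put $k=s-2$. Let $\Omega\subset\mathbb R^d$ be a bounded $C^{k-1,1}$ domain; for $s=3$ this means Lipschitz. We consider

$$\mathcal Lu^\star=f\ \text{ in }\Omega,\qquad u^\star=g\ \text{ on }\partial\Omega,\qquad \mathcal L=\varepsilon\,a:D^2+b\cdot\nabla+a_0 .$$

Here $0<\varepsilon\le1$, the coefficients belong to $C^k(\mathbb R^d)$, $a$ is symmetric positive definite, and $a_0\le0$. The case $\varepsilon=1$ is a general elliptic operator with an FK representation. We write $\tau$ for the exit time of the associated diffusion, $\|\cdot\|_{s,\infty}$ for the $W^{s,\infty}(\Omega)$ norm, and $\ell=\log(1/\varepsilon)$. The *smooth case* is that in which $\partial\Omega$, $a$ and $b$ are $C^\infty$.

Constants $C,c>0$ may change from line to line. They depend on $\Omega,s,a,b,a_0$ and on the sets fixed in Theorem 3.3(iii). They never depend on $\varepsilon$, the confidence level, the data, the sample sizes or the network.

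### 2.2 The Supervised Loss

Draw $N$ independent uniform points in $\Omega$ and $N$ on $\partial\Omega$. Independently of these, labels $Y_1,\dots,Y_n$ are given at points $z_1,\dots,z_n\in\Omega$. Let $\|\cdot\|_{\rm int}$, $\|\cdot\|_{\rm bc}$ and $\|\cdot\|_{\rm FK}$ be the root mean squares over the three point sets. For $0\le\lambda\le1$, the loss is

$$\mathcal R_\lambda(u)=\|\mathcal Lu-f\|_{\rm int}^2+\|u-g\|_{\rm bc}^2+\lambda\|u-Y\|_{\rm FK}^2=|F(u)|^2,$$

where $F(u)$ is the vector of weighted residuals. The plain PINN has $\lambda=0$. The map $F$ is affine, and $|F(u)-F(u')|\le C\|u-u'\|_{C^2}$.

A *model* is a $C^2$ map $\theta\mapsto u_\theta$ from a Euclidean space into $W^{s,\infty}(\Omega)$, for instance a $\tanh$ network of any depth. We abbreviate $F(u_\theta)$ to $F(\theta)$. The Gauss–Newton matrix is $G_\lambda(\theta)=DF(\theta)^\top DF(\theta)$.

### 2.3 Conditioning in the Interpolation Regime

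A loss $\mathcal R$ satisfies the Polyak–Łojasiewicz (PL) inequality on a set $\mathcal S$ with constant $\mu$ if $|\nabla\mathcal R|^2\ge2\mu(\mathcal R-\inf_{\mathcal S}\mathcal R)$ there. Let $\kappa_{\rm PL}(\mathcal R;\mathcal S)$ be the Lipschitz constant of $\nabla\mathcal R$ on $\mathcal S$ divided by the best such $\mu$. The formal version of [23, Theorem 5.4] includes both hypotheses of the next proposition.

**Proposition 2.1.** *Suppose that $F(\theta^\star)=0$ and that $DF(\theta^\star)$ has full row rank. On every neighborhood $\mathcal S$ of $\theta^\star$, the PL constant of $\mathcal R_\lambda$ is at most $2N^{-1}\sup_x|\nabla_\theta\mathcal Lu_{\theta^\star}(x)|^2$, and*

$$\kappa_{\rm PL}(\mathcal R_\lambda;\mathcal S)\ge\lim_{r\to0}\kappa_{\rm PL}(\mathcal R_0;B(\theta^\star,r)).$$

We therefore do not assume full row rank, and we allow $N$ to exceed the number of parameters.

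### 2.4 Related Work

**Conditioning of PINNs.** The link between training and the operator $\mathcal L^*\mathcal L$ is developed in [3, 22]. Jin and Wu [13] bound the extreme eigenvalues of the tangent kernel for the Poisson equation. Li, Liu and Zhou [17] observe that combinations of certain eigenfunctions give misleadingly small PINN losses in committor problems. Supervision has also been used in committor computations [9]. The closest work is [23].

**Error analysis.** Recent a priori bounds are given in [12, 24]. Rates for regression with a PDE penalty, which can be parametric, are studied in [4, 5]. Nießen and Müller [19] analyze projected gradient descent for the Poisson equation without a PL assumption. These results concern a fixed operator, whereas our bounds are uniform as it degenerates. Our gradient descent proof uses the reference-point argument of [11, 19] and a Fourier representation of the type introduced in [10].

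**Stability from point values.** Owhadi, Zhang and Berlyand [20, Theorem 3.3] bound a function vanishing on a fine point set by its image under a divergence-form operator. Theorem 3.3(ii) is a maximum-norm counterpart with drift.

**Metastability.** The correspondence between wells and exponentially small eigenvalues is classical [1, 6]. So is the near-constancy of solutions on wells, called leveling [2, 16], and the logarithmic escape time from a saddle [15]. Lyapunov functions corrected near saddles appear in [18]. We prove the quantitative forms that we need. To our knowledge, the resulting inequality with one point value per well, and its consequences for PINNs, are new.

## 3 Conditioning Guarantees for the Supervised Loss

The results of this section do not depend on how the labels are produced. Proofs are in Appendices A–C.

### 3.1 Setup and Anchoring

**Definition 3.1.** Nonempty sets $D_1,\dots,D_K\subset\Omega$, with $K\ge0$, *anchor* $\mathcal L$ with constant $\Lambda\ge1$ if, for all $v\in C^2(\overline\Omega)$ and all choices of $x_j\in D_j$,

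$$\|v\|_\infty\le2\max_j|v(x_j)|+2\|v\|_{L^\infty(\partial\Omega)}+\Lambda\|\mathcal Lv\|_\infty.\tag{3.1}$$

The labels are *$p$-balanced*, with $0<p\le1$, if each $D_j$ contains at least $pn$ of the points $z_i$.

One label in each set gives $p=1/K$. By Chernoff's bound, independent uniform labels are $p$-balanced for $p=\min_j|D_j|/(2|\Omega|)$ with probability at least $1-Ke^{-pn/4}$. From now on the label positions are fixed.

**Assumption 3.2 (Gradient-like drift).** We have $a_0=0$ and $b\in C^2$. The zeros of $b$ in $\overline\Omega$ lie in $\Omega$, and are finite in number and hyperbolic. Some $V\in C^2(\overline\Omega)$ satisfies $b\cdot\nabla V<0$ at all other points of $\overline\Omega$.

Let $y_1,\dots,y_{K_0}$ be the stable zeros, which we call wells, and suppose that $K_0\ge1$. The basin $\mathcal B_j$ is the open set of points whose orbit under $\dot x=b(x)$ stays in $\Omega$ and tends to $y_j$. The assumption holds for $b=-\nabla V$ when $V$ is a smooth Morse function without critical points on $\partial\Omega$. It covers the escape problem of [23], where $K_0=2$.

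**Theorem 3.3 (Anchoring constants).**

1. *(i) The empty family anchors $\mathcal L$ with $\Lambda=\max\{1,\sup_x\mathbb E_x\tau\}<\infty$.*
2. *(ii) For $0<r\le c$, put $\Lambda_r=Cr^2\varepsilon^{-1}e^{Cr/\varepsilon}$. If $\Lambda_r\|a_0\|_\infty\le\frac12$, then a family of at most $Cr^{-d}$ balls of radius $r$ anchors $\mathcal L$ with $\Lambda=\max\{1,2\Lambda_r\}$. In particular, $O(\varepsilon^{-d})$ balls give $\Lambda=1$ for any drift.*
3. *(iii) Under Assumption 3.2, fix any nonempty compact sets $D_j\subset\mathcal B_j$, $1\le j\le K_0$. For $\varepsilon\le c$, they anchor $\mathcal L$ with $\Lambda=C\log(1/\varepsilon)$.*

In (iii) the labels need not be near the bottoms of the wells. No condition is placed on the barrier heights or on the direction of $b$ at the boundary.

### 3.2 Effect of the Labels on the Condition Number

Let $\mathcal T_\theta\xi=\xi\cdot\nabla_\theta u_\theta$, and assume $\mathcal T_\theta\ne0$. Let $\Xi_\theta$ be the unit sphere of $(\ker\mathcal T_\theta)^\perp$. Define

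$$\sigma_\theta=\min_{\Xi_\theta}\|\mathcal T_\theta\xi\|_\infty,\qquad \chi_\theta=\frac{\max_{\Xi_\theta}\|\mathcal T_\theta\xi\|_{s,\infty}}{\sigma_\theta},\qquad \kappa_\lambda(\theta)=\frac{\max_{\Xi_\theta}\xi^\top G_\lambda(\theta)\xi}{\min_{\Xi_\theta}\xi^\top G_\lambda(\theta)\xi}.$$

The number $\chi_\theta$ is finite and depends only on the network. Some such quantity must appear: since $\xi^\top G_\lambda\xi\le C\|\mathcal T_\theta\xi\|_{C^2}^2$, labels cannot repair nearly dependent tangent functions.

**Theorem 3.4 (Main result).** *Let $D_1,\dots,D_K$ anchor $\mathcal L$ with constant $\Lambda$, and let the labels be $p$-balanced. Fix $\chi\ge1$ and $\delta\in(0,1)$, and suppose that $N\ge C(\Lambda\chi)^{d/k}\log(2\Lambda\chi/\delta)$. With probability at least $1-\delta$, simultaneously for all models, all $\theta$ with $\chi_\theta\le\chi$ and all $\lambda\in(0,1]$,*

$$\kappa_\lambda(\theta)\le C\bar\kappa,\qquad \bar\kappa=(\Lambda\chi)^{2+d/k}+\frac{\chi^2}{\lambda p}.$$

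*If $K=0$, the last term is omitted and $\lambda=0$ is allowed. In the setting of Theorem 3.3(iii), one label per well and $\lambda=1$ give*

$$\kappa_1(\theta)\le C\big(\chi\log(1/\varepsilon)\big)^{2+d/k}.$$

The case $K=0$ shows that, for a fixed network, uniformity in $N$ needs no labels. What the labels provide is a smaller $\Lambda$. The next theorem shows that this gain is real and that it occurs exactly at $n=K_0$.

**Theorem 3.5 (Sharpness).** *Suppose that Assumption 3.2 holds, in the smooth case, with $\varepsilon\le c$.*

1. *(i) Every anchoring family of $K$ sets has $\Lambda\ge c\log(1/\varepsilon)/(K+1)$. If $K<K_0$, then $\Lambda\ge e^{c/\varepsilon}$.*
2. *(ii) For any $n<K_0$ label positions, there is a $\tanh$ network, with trainable output scale and bias, such that $\chi_\theta\le C\varepsilon^{-s}$ and $\kappa_\lambda(\theta)\ge e^{c/\varepsilon}$ for all $\theta$, $N$ and $\lambda$.*

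With one label per well, the same network has condition number polynomial in $1/\varepsilon$, by Theorem 3.4.

For wide networks $\chi_\theta$ can be very large. In dimensions two and three there is also a bound that does not involve it.

**Theorem 3.6 (Operator bound).** *In the setting of Theorem 3.3(iii), in the smooth case with $d\le3$, all $v\in C^2(\overline\Omega)$ and $x_j\in D_j$ satisfy*

$$\|\mathcal Lv\|_{L^2(\Omega)}^2+\|v\|_{L^2(\partial\Omega)}^2+\sum_{j=1}^{K_0}v(x_j)^2\ge\frac{c\,\varepsilon^{d/2}}{\log^2(1/\varepsilon)}\|v\|_{L^2(\Omega)}^2 .$$

Take $v=\mathcal T_\theta\xi$. With exact integration of the physics terms, each Gauss–Newton eigenvalue is then at least $c\,\varepsilon^{d/2}\ell^{-2}$ times the corresponding eigenvalue for $L^2$ regression, for every architecture. In [23] such a mass term is derived for a continuum of labels. Here $K_0$ labels produce it.

**Implications for gradient descent.** Theorem 3.4 gives a local PL bound of the form stated in [23]. The remaining nondegeneracy condition concerns the network alone.

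**Corollary 3.7.** *On the event of Theorem 3.4, let $\mathcal T_{\bar\theta}$ be injective with $\chi_{\bar\theta}\le\chi$. There are $r,R_0>0$, independent of $N$, such that $\mathcal R_\lambda(\bar\theta)\le R_0$ implies $\kappa_{\rm PL}(\mathcal R_\lambda;B(\bar\theta,r))\le C\bar\kappa$. Gradient descent with a suitable fixed step, started in $B(\bar\theta,r/2)$, then stays in $B(\bar\theta,r)$. Each step multiplies the excess over the minimum on that ball by at most $1-c/\bar\kappa$.*

## 4 Error Analysis

### 4.1 Label Model

Suppose that $Y_i=u^\star(z_i)+e_i+\zeta_i$ with $|e_i|\le e_{\rm bias}$. The $\zeta_i$ are independent and centered, and $(\mathbb E|\zeta_i|^q)^{1/q}\le\varsigma q$ for $q\ge1$. FK labels have this form [23, Proposition 6.1], and averaging $N_{\rm MC}$ paths gives $\varsigma=O(N_{\rm MC}^{-1/2})$ for a fixed operator. Put $\nu=C\varsigma\log(2/\delta)$, with $C$ a large absolute constant.

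In Theorems 4.1 and 4.2, $D_1,\dots,D_K$ anchor $\mathcal L$ with constant $\Lambda$, and the labels are $p$-balanced. Both are proved in Appendix D.

### 4.2 Non-Asymptotic Bounds

**Theorem 4.1 (Approximate minimizers).** *Let $u^\star\in W^{s,\infty}(\Omega)$, $0<h\le c$, $N\ge Ch^{-d}\log(2/(h\delta))$ and $0<\lambda\le h^{2k+d}$. With probability at least $1-2\delta$, the following holds for all $M,\rho\ge0$. Every $u$ with $\|u-u^\star\|_{s,\infty}\le M$ and $\mathcal R_\lambda(u)\le\mathcal R_\lambda(u^\star)+\lambda\rho^2$ satisfies*

$$\|u-u^\star\|_\infty\le\frac C{\sqrt p}\Big(e_{\rm bias}+\nu\sqrt{K/n}+\rho+\omega+\sqrt{\nu\omega}\Big),$$

*where $\omega=(1+K)\Lambda h^k(M+e_{\rm bias}+\nu+\rho)$.*

For $\rho>0$, this applies to near-minimizers over sufficiently wide $\tanh$ networks in a large enough $W^{s,\infty}$ ball. Indeed, such networks approximate $u^\star$ in $C^2$, by mollification and [8]. Compare with (1.1), ignoring logarithms and optimization error.

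- For a fixed operator and $N\ge n$, the exponent of $n^{-1}$ is at least $\min\{\frac12,\frac{s-2}{2d}\}$. This exceeds $\beta_0$ for every $s$ and $d$.
- If $M\ge1$ and $N\gtrsim(\Lambda Mn)^{d/k}$, the rate is $n^{-1/2}$.
- The bias enters linearly.
- In the setting of Theorem 3.3(iii), the constant multiplying the label errors is independent of $\varepsilon$.

We next remove the hypotheses on $u$. Consider the network

$$u_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^m\alpha_i\tanh(w_i\cdot x+\beta_i).$$

Initially $\alpha_i=0$, and the pairs $(w_i,\beta_i)$ are independent with density $\pi\propto(1+|w|^2+\beta^2)^{-(d+8)/2}$. All parameters are trained. Only the case $s=3$ of Section 2.1 is needed.

**Theorem 4.2 (Gradient descent).** *Suppose that $e_{\rm bias}+\nu\le1$, and let*

$$P\ge\max\big\{C,\ (1+K)\Lambda,\ \|u^\star\|_{H^{(d+13)/2}(\Omega)},\ 1/\delta\big\}.$$

*Take $\lambda=P^{-8(d+2)}$, $N\ge P^{8d+1}$ and $m\ge P^{102}\lambda^{-3}$. After $T=\lceil P^8/\lambda\rceil$ gradient steps of size $1/P$ on $\mathcal R_\lambda$, with probability at least $1-3\delta$,*

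$$\|u_{\theta_T}-u^\star\|_\infty\le\frac C{\sqrt p}\Big(e_{\rm bias}+\nu\sqrt{K/n}+\frac1P\Big).$$

The exponents of $P$ are not optimized. To state the lower bound, let

$$\mathcal U=\{u:\ \|u\|_\infty\le1,\ \|\mathcal Lu\|_{s,\infty}\le1,\ u|_{\partial\Omega}=0\}.$$

**Proposition 4.3 (Lower bound).** *In the setting of Theorem 3.5, fix any $N\le e^{c/\varepsilon}$ collocation points and any $n$ label positions, and let $\zeta_i\sim\mathcal N(0,\varsigma^2)$. Consider any estimator that knows $\mathcal L$, $g$, the labels and the collocation values of $f$. For some $u^\star\in\mathcal U$ and some admissible biases, with probability at least $\frac14$, its $L^2$ error is at least*

$$c\min\{1,\ e_{\rm bias}+\varsigma/\sqrt n\}.$$

*If $n<K_0$, the same holds with lower bound $c$, even for exact labels.*

In the smooth case, Schauder estimates in the variable $x/\varepsilon$ [7, Chapter 6] give

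$$\|u\|_{s,\infty}\le C\varepsilon^{-s}\qquad(u\in\mathcal U).\tag{4.1}$$

For $s\ge(d+13)/2$, Theorems 3.3(iii) and 4.2 therefore cover $\mathcal U$ with resources polynomial in $1/\varepsilon$, $1/\delta$ and $n$. The event required of the collocation points does not depend on $u^\star$, so the upper and lower bounds are directly comparable. With one accurate label per well, gradient descent succeeds at polynomial cost. With fewer labels, every method needs exponentially many collocation points in the worst case.

## 5 Conclusion

Labels precondition a PINN by replacing the maximal mean exit time with a smaller stability constant. For metastable operators, the threshold is the number of wells and the new constant is $\Theta(\log(1/\varepsilon))$.

The results have several limits. We treat elliptic equations with at least $C^1$ coefficients. The error bounds use a small label weight, and Theorem 4.1 assumes a $W^{s,\infty}$ bound where [23] assumes a $C^2$ bound. Theorem 4.2 needs a smoother solution and uses one hidden layer. Finally, our costs exclude label generation, which can take exponential time by direct simulation. The theorems show that this expensive step is needed at only $K_0$ points.

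## Appendix A. Anchoring Inequalities

We first treat general operators. We then construct a global barrier for gradient-like drifts and use it to prove leveling.

### A.1 Preliminaries

Unless stated otherwise, $a_0=0$. Besides the weak maximum principle, we use the Krylov–Safonov Harnack inequality [7, Theorems 9.20 and 9.22]. If $w\ge0$ is $C^2$ on $B(x,2r)\subset\Omega$ and $r|b|\le A\varepsilon$ there, then

$$\max_{\bar B(x,r)}w\le C_A\Big(\min_{\bar B(x,r)}w+\frac{r^2}\varepsilon\|\mathcal Lw\|_{L^\infty(B(x,2r))}\Big).\tag{A.1}$$

Also, for $\varrho=|x-x'|$ and $e=(x-x')/\varrho$,

$$\mathcal L\varrho^{-\gamma}=\gamma\varrho^{-\gamma-2}\big(\varepsilon[(\gamma+2)e\cdot ae-\operatorname{tr}a]-\varrho\,b\cdot e\big)\ge\varepsilon\varrho^{-\gamma-2}\tag{A.2}$$

whenever $\gamma\ge C(1+\varrho|b|/\varepsilon)$.

### A.2 Proof of Theorem 3.3(i) and (ii)

Part (i) is the FK formula applied to $v$, whose discount factors are at most one because $a_0\le0$. The mean exit time is bounded by uniform ellipticity.

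For (ii), take a maximal $r$-separated subset of $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge4r\}$. Let the $D_j$ be the balls of radius $r$ around its points. Changing sign if necessary, suppose that $\|v\|_\infty=v(x_0)$.

Suppose first that $\operatorname{dist}(x_0,\partial\Omega)\ge4r$. Then some $x_j$ lies within $2r$ of $x_0$. The function $w=v(x_0)-v$ is nonnegative and vanishes at $x_0$. Apply (A.1) along the segment from $x_0$ to $x_j$, on at most $3+2r/\varepsilon$ balls of radius $\min(r,\varepsilon)$. This gives $v(x_0)\le v(x_j)+\Lambda_r\|\mathcal Lv\|_\infty$.

Otherwise, since $\Omega$ is Lipschitz, there is a ball $B(x',cr)$ outside $\Omega$ with $|x'-x_0|<5r$. On $O=\Omega\cap B(x',6r)$, put

$$\Psi=(cr)^\gamma\big(|x-x'|^{-\gamma}-(6r)^{-\gamma}\big),\qquad \gamma=C(1+r/\varepsilon).$$

Then $0\le\Psi\le1$, and (A.2) gives $\mathcal L\Psi\ge\varepsilon(6r)^{-2}(c/6)^\gamma\ge1/\Lambda_r$. For $t>\Lambda_r\|\mathcal Lv\|_\infty$, the function $v+t\Psi$ is a subsolution. It exceeds $\|v\|_\infty$ at $x_0$, but not on $\partial B(x',6r)$. Its maximum is therefore attained on $\partial\Omega$, and $\|v\|_\infty\le\|v\|_{L^\infty(\partial\Omega)}+t$.

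In both cases (3.1) holds with constants $1,1,\Lambda_r$. For general $a_0$, apply this to $\mathcal L-a_0$ and absorb the term $\Lambda_r\|a_0\|_\infty\|v\|_\infty$. ∎

### A.3 A Global Barrier

In the rest of this appendix, Assumption 3.2 holds and $\varepsilon$ is small.

**Lemma A.1.** *There is a constant $R$ such that, with $B_j=B(y_j,R\sqrt\varepsilon)$, some $W\in C^2(\overline\Omega)$ satisfies $0\le W\le C\ell$ on $\overline\Omega$ and $\mathcal LW\le-1$ on $\Omega\setminus\bigcup_jB_j$.*

*Proof.* We construct a function $W_y$ on a fixed small neighborhood of each zero $y$ of $b$.

*Stable zeros.* Lyapunov's equation provides a positive definite quadratic form $q$ in $x-y$ with $b\cdot\nabla q\le-cq$ near $y$. Put $W_y=\log(\varepsilon+q)$. By concavity of the logarithm,

$$\mathcal LW_y\le\frac{\mathcal Lq}{\varepsilon+q}\le\frac{C\varepsilon-cq}{\varepsilon+q}\le-\frac c4$$

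for $|x-y|\ge R\sqrt\varepsilon$, if $R$ is large.

*Other zeros.* Choose linear coordinates $(x_s,x_u)$ centered at $y$ in which $Db(y)=\operatorname{diag}(A_s,A_u)$, with $A_s$ stable and $x_u\cdot A_ux_u\ge c|x_u|^2$. The component $x_u$ has positive dimension. The local stable manifold is a $C^2$ graph $x_u=\varphi(x_s)$ with $\varphi(0)=0$ and $D\varphi(0)=0$.

Put $\psi=x_u-\varphi(x_s)$. The $C^1$ map $(D\psi)b$ vanishes on $\{\psi=0\}$ by invariance, and its $x_u$-derivative at $y$ is $A_u$. Integrating in $x_u$ gives $(D\psi)b=(A_u+o(1))\psi$ as $x\to y$. Since $D\psi(y)\ne0$, the function $q=|\psi|^2$ satisfies, near $y$,

$$b\cdot\nabla q\ge cq,\qquad a:D^2q\ge c,\qquad a\nabla q\cdot\nabla q\le Cq.$$

Put $W_y=-\log(\gamma\varepsilon+q)$ with $\gamma=\max\{2,2C/c\}$. Then

$$\mathcal LW_y=-\frac{\mathcal Lq}{\gamma\varepsilon+q}+\frac{\varepsilon\,a\nabla q\cdot\nabla q}{(\gamma\varepsilon+q)^2}\le\frac{-c\varepsilon-cq+Cq/\gamma}{\gamma\varepsilon+q}\le-\frac c\gamma .$$

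*Gluing.* Multiply each $W_y$ by a constant so that these upper bounds become $-2$. In both cases $|W_y|\le C\ell$ and $|\nabla W_y|\le C\varepsilon^{-1/2}$. Take fixed cutoffs $0\le\eta_y\le1$ with disjoint supports in these neighborhoods, equal to one on smaller open neighborhoods $O_y$. Set

$$W=A\ell V+\sum_y\eta_yW_y .$$

Outside $\bigcup O_y$ we have $\mathcal LV\le-c$, and the product rule gives $\mathcal L(\eta_yW_y)\le C\ell$. Hence $\mathcal LW\le-1$ there for a large constant $A$. On $O_y\setminus\bigcup B_j$ we have $\mathcal LV\le C\varepsilon$, so $\mathcal LW\le CA\ell\varepsilon-2\le-1$. Adding $C\ell$ makes $W$ nonnegative. ∎

### A.4 Leveling

Enlarge each compact set $D_j\subset\mathcal B_j$ so that it contains a neighborhood of $y_j$. This only strengthens Theorem 3.3(iii). For small $\varepsilon$, we then have $B(y_j,4R\sqrt\varepsilon)\subset D_j$.

**Lemma A.2.** *Let $v\in C^2(\overline\Omega)$.*

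*(a) If $\mathcal Lv\ge-\eta$ on $\mathcal B_j\setminus\bar B_j$, with $\eta\ge0$, then $\max_{D_j}v\le\max_{\bar B_j}v+C\ell\eta+e^{-c/\varepsilon}\|v\|_\infty$.*

*(b) We have $\operatorname{osc}_{D_j}v\le C\ell\|\mathcal Lv\|_\infty+Ce^{-c/\varepsilon}\|v\|_\infty$.*

*Proof.* (a) The converse Lyapunov theorem [14, Theorem 4.17] provides a smooth $H\ge0$ on $\mathcal B_j$, with compact sublevel sets, such that $b\cdot\nabla H<0$ away from $y_j$. Choose $t$ with $D_j\subset\{H\le t\}$. Put $U=\{H<t+2\}$ and $\Phi=e^{\alpha(H-t-2)/\varepsilon}$. Then

$$\mathcal L\Phi=\frac\alpha\varepsilon\Phi\big(b\cdot\nabla H+\alpha\,a\nabla H\cdot\nabla H+\varepsilon\,a:D^2H\big).$$

For a small fixed $\alpha>0$, this is negative on $\{t+1\le H\le t+2\}$. On the rest of $U$ it is at most $\eta'=C\varepsilon^{-1}e^{-\alpha/\varepsilon}$. The set $U$ meets no $B_i$ with $i\ne j$. Therefore

$$\Psi=\max_{\bar B_j}v+2\|v\|_\infty\Phi+(\eta+2\|v\|_\infty\eta')W$$

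satisfies $\mathcal L\Psi\le-\eta\le\mathcal Lv$ on $U\setminus\bar B_j$. We have $\Psi\ge v$ on $\partial B_j$, and also on $\partial U$, where $\Phi=1$. Hence $v\le\Psi$ on $U$. Since $\Phi\le e^{-2\alpha/\varepsilon}$ on $D_j$, part (a) follows.

(b) Let $E=C\ell\|\mathcal Lv\|_\infty+e^{-c/\varepsilon}\|v\|_\infty$. By (a), $w=\max_{\bar B_j}v+E-v$ is nonnegative on $B(y_j,2R\sqrt\varepsilon)$, and its minimum on $\bar B_j$ is $E$. On the larger ball $|b|\le C\sqrt\varepsilon$, so (A.1) applies with a constant independent of $\varepsilon$. It gives $\operatorname{osc}_{B_j}v\le CE$. Now apply (a) to $v$ and $-v$. ∎

**Proof of Theorem 3.3(iii).** Comparison with $W$ on $\Omega\setminus\bigcup\bar B_j$ gives

$$\|v\|_\infty\le\|v\|_{L^\infty(\partial\Omega)}+\max_j\max_{\bar B_j}|v|+C\ell\|\mathcal Lv\|_\infty .$$

Moreover, $\max_{\bar B_j}|v|\le|v(x_j)|+\operatorname{osc}_{D_j}v$. Insert Lemma A.2(b) and absorb its last term, using $Ce^{-c/\varepsilon}\le\frac12$. ∎

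### A.5 Proof of Theorem 3.6

By density we may take $v$ smooth. Write $\mathcal L=\varepsilon\operatorname{div}(a\nabla\cdot)+\tilde b\cdot\nabla$, and fix $\gamma\ge1+\sup_\varepsilon\|\operatorname{div}\tilde b\|_\infty$. Put $E=\|\mathcal Lv\|_{L^2}+\|v\|_{L^2(\partial\Omega)}$.

*Step 1: a resolvent bound.* If $(\gamma-\mathcal L)w=\phi$ and $w|_{\partial\Omega}=0$, we claim that

$$\|w\|_\infty\le C\varepsilon^{-d/4}\|\phi\|_{L^2}.\tag{A.3}$$

Testing with $w_t=(w-t)_+$, $t\ge0$, gives $\varepsilon\|\nabla w_t\|_{L^2}^2+\|w_t\|_{L^2}^2\le C\|\phi\|_{L^2}\|w_t\|_{L^2}$. Pass to the variable $x/\sqrt\varepsilon$, and normalize $\phi$ to have unit $L^2$ norm in that variable. Let $A_t=|\{w>t\}|$, so that $A_1\le C$. The embedding $H^1(\mathbb R^d)\subset L^6$ and Hölder's inequality give $\|w_t\|_{L^6}\le CA_t^{1/3}$. Thus $A_{t'}\le C(t'-t)^{-6}A_t^2$ for $t'>t$. Stampacchia's iteration gives $A_t=0$ for $t\ge C$. Treating $-w$ in the same way and scaling back proves (A.3).

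*Step 2: the boundary values.* Let $(\gamma-\mathcal L)e=0$ with $e=v$ on $\partial\Omega$. Let $\varrho$ be smooth, positive in $\Omega$, and equal to the distance to $\partial\Omega$ near $\partial\Omega$. For a large fixed $A$ and small $\varepsilon$, the function $\psi=1-e^{-A\varrho/\varepsilon}$ satisfies

$$(2\gamma-\mathcal L^*)\psi\ge\psi+\frac A\varepsilon(1-\psi)\big(A\,a\nabla\varrho\cdot\nabla\varrho-C\big)\ge\frac12 .$$

Indeed, the last bracket is at least one near $\partial\Omega$, and $1-\psi$ is exponentially small elsewhere. Multiply the identity $\mathcal L(e^2)=2\gamma e^2+2\varepsilon\,a\nabla e\cdot\nabla e$ by $\psi$ and integrate by parts. Since $\psi=0$ and $\varepsilon|\nabla\psi|=A$ on $\partial\Omega$,

$$\|e\|_{L^2}^2+\varepsilon\int_\Omega\psi|\nabla e|^2\le CE^2 .$$

Let $\eta\in C_c^\infty(\Omega)$ equal one on $\bigcup D_j$. Then $\|(\gamma-\mathcal L)(\eta e)\|_{L^2}\le CE$, and (A.3) gives $|e(x_j)|\le C\varepsilon^{-d/4}E$.

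*Step 3: conclusion.* Let $(\gamma-\mathcal L)w=\mathcal Lv-\gamma e$ with $w|_{\partial\Omega}=0$. By (A.3), $\|w\|_\infty\le C\varepsilon^{-d/4}E$. The function $\tilde v=v-e+w$ vanishes on $\partial\Omega$, and $\mathcal L\tilde v=\gamma w$. Theorem 3.3(iii) gives

$$\|\tilde v\|_\infty\le2\max_j|v(x_j)|+C\ell\varepsilon^{-d/4}E .$$

Since $v=\tilde v+e-w$, the theorem follows. ∎

## Appendix B. From Anchoring to Conditioning

### B.1 A Finite-Sample Inequality

Write

$$[v]=2\|v\|_{L^\infty(\partial\Omega)}+\Lambda\|\mathcal Lv\|_\infty,\qquad \mathcal E(v)=\|\mathcal Lv\|_{\rm int}^2+\|v\|_{\rm bc}^2 .$$

For $p$-balanced labels, each $D_j$ contains a label point at which $|v|\le p^{-1/2}\|v\|_{\rm FK}$. Hence (3.1) gives

$$\|v\|_\infty\le[v]+2p^{-1/2}\|v\|_{\rm FK},\tag{B.1}$$

without the last term if $K=0$.

**Lemma B.1.** *Let $0<h\le c$ and $N\ge Ch^{-d}\log(2/(h\delta))$. With probability at least $1-\delta$, all $v\in W^{s,\infty}(\Omega)$ satisfy*

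$$[v]\le C\Lambda\big(h^{-d/2}\mathcal E(v)^{1/2}+h^k\|v\|_{s,\infty}\big).$$

*Proof.* We use the standard sampling inequality. If every point of a bounded Lipschitz domain lies within $h\le c$ of a finite subset $X$, then

$$\|\phi\|_\infty\le C\big(\max_X|\phi|+h^k\|\phi\|_{k,\infty}\big).$$

It follows from local polynomial reproduction [25, Theorem 3.14] and Taylor's formula.

Cover $\Omega$ by at most $Ch^{-d}$ balls of radius $h/2$ centered in $\Omega$. Each has probability at least $ch^d$. By Chernoff's bound and a union bound, with probability at least $1-\delta/2$ each contains at least $cNh^d$ collocation points. Given $\phi$, select in each ball the collocation point at which $|\phi|$ is smallest. There $|\phi|\le Ch^{-d/2}\|\phi\|_{\rm int}$. Apply the sampling inequality to these points with $\phi=\mathcal Lv$, noting that $\|\mathcal Lv\|_{k,\infty}\le C\|v\|_{s,\infty}$.

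For the boundary term, cover $\partial\Omega$ by finitely many $C^{k-1,1}$ graphs over balls of $\mathbb R^{d-1}$. The same argument applies to $v$ in each chart, with the smaller factor $h^{-(d-1)/2}$. ∎

### B.2 Proof of Theorem 3.4

Apply Lemma B.1 with $h=c(\Lambda\chi)^{-1/k}$. Let $v=\mathcal T_\theta\xi$ with $\xi\in\Xi_\theta$. Then $\xi^\top G_\lambda\xi=\mathcal E(v)+\lambda\|v\|_{\rm FK}^2$ and $\|v\|_{s,\infty}\le\chi\sigma_\theta$. If $c$ is small, (B.1) gives

$$\sigma_\theta\le\|v\|_\infty\le C\Lambda h^{-d/2}\mathcal E(v)^{1/2}+\tfrac12\sigma_\theta+2p^{-1/2}\|v\|_{\rm FK}.$$

By the Cauchy–Schwarz inequality, $\sigma_\theta^2\le C(\Lambda^2h^{-d}+(\lambda p)^{-1})\,\xi^\top G_\lambda\xi$. Together with $\xi^\top G_\lambda\xi\le C\|v\|_{C^2}^2$, this yields

$$\frac{c\,\chi^2\sigma_\theta^2}{\bar\kappa}\le\xi^\top G_\lambda(\theta)\xi\le C\chi^2\sigma_\theta^2.\tag{B.2}$$

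The event of Lemma B.1 involves neither the model nor $\lambda$. ∎

### B.3 Proof of Corollary 3.7

Let $\mu$ and $M^2$ be the lower and upper bounds in (B.2) at $\bar\theta$. Let $M'\ge1$ be a bound, independent of $N$, for $\|D^2F\|$ on $B(\bar\theta,1)$. Put

$$r=\min\Big\{1,\frac\mu{32MM'}\Big\},\qquad R_0=\Big(\frac{\mu r}{8M}\Big)^2 .$$

On $B(\bar\theta,r)$ we have $\frac{31}{32}\sqrt\mu\,|\xi|\le|DF\,\xi|\le\frac{33}{32}M|\xi|$ and $|F|\le2Mr$. Hence $|F|\|D^2F\|\le\mu/16$, and

$$\mu I\preceq\nabla^2\mathcal R_\lambda=2G_\lambda+2\langle F,D^2F\rangle\preceq3M^2I .$$

Since $|\nabla\mathcal R_\lambda(\bar\theta)|\le\mu r/4$, the minimizer over the closed ball lies within $r/4$ of $\bar\theta$. Strong convexity gives the PL inequality, with $3M^2/\mu\le C\bar\kappa$. A gradient step of size $1/(3M^2)$ does not increase the distance to the minimizer, so the iterates stay in the ball. The descent lemma and the PL inequality give the stated rate. ∎

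### B.4 Proof of Proposition 2.1

Let $J=DF(\theta^\star)$. The Hessian at $\theta^\star$ is $2J^\top J$. As $\theta\to\theta^\star$ along the right singular vector of the least positive singular value of $J$, the ratio $|\nabla\mathcal R_\lambda|^2/(2\mathcal R_\lambda)$ tends to $2\lambda_{\min}(JJ^\top)$. So on any neighborhood the PL constant is at most $2\lambda_{\min}(JJ^\top)$, and the Lipschitz constant of the gradient is at least $2\lambda_{\max}(JJ^\top)$.

Both values are attained in the limit of small balls, since $|\nabla\mathcal R_\lambda|^2=4F^\top DF\,DF^\top F$. The same holds for $\mathcal R_0$, with the matrix $J_0$ formed by the physics rows of $J$. As $J_0J_0^\top$ is a principal submatrix of $JJ^\top$, its condition number is no larger. Finally, $\lambda_{\min}(JJ^\top)$ is at most any diagonal entry, and the entry of an interior point $x$ is $N^{-1}|\nabla_\theta\mathcal Lu_{\theta^\star}(x)|^2$. ∎

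## Appendix C. Lower Bounds

We work in the setting of Theorem 3.5, with the sets $B_j\subset D_j$ of Appendix A.

**Lemma C.1.** *Given $N\le e^{c/\varepsilon}$ collocation points and $n<K_0$ points $z_i$, there is $v\in C^\infty(\overline\Omega)$ that vanishes on $\partial\Omega$ and at each $z_i$, such that $\mathcal Lv$ vanishes at the collocation points and*

$$\|v\|_\infty=1,\qquad\|v\|_{L^2}\ge c,\qquad\|\mathcal Lv\|_{s,\infty}\le e^{-c/\varepsilon}.$$

*Proof.* Each $B_j$ contains $N+1$ disjoint balls of radius $2r$, where $r=c\sqrt\varepsilon(N+1)^{-1/d}$. One of them, $B(x'_j,2r)$, contains no collocation point. Let $0\le\psi_j\le1$ be a smooth bump supported in it, equal to one on $B(x'_j,r)$, with $\|\psi_j\|_{s,\infty}\le Cr^{-s}$.

Solve $\mathcal Lv=\sum_jt_j\psi_j$ with zero boundary values. Since $n<K_0$, some $t\ne0$ makes $v$ vanish at every $z_i$. Normalize so that $\|v\|_\infty=1$.

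We bound $t_j$, assuming $t_j>0$ after a change of sign. Let $B'=B(x'_j,3R\sqrt\varepsilon)\subset D_j$. Lemma A.2(a) with $\eta=0$ gives $v\le\max_{\bar B_j}v+e^{-c_1/\varepsilon}$ on $\bar B'$, for a fixed $c_1>0$.

Put $\Psi(x)=\Psi_0(|x-x'_j|/r)$, where $\Psi_0$ is smooth, nonincreasing, constant near zero, and satisfies $\Psi_0(y)=y^{-\gamma}$ for $y\ge1$. On $B'$ we have $|x-x'_j||b|\le C\varepsilon$. By (A.2), a fixed $\gamma$ therefore makes $\mathcal L\Psi\ge0$ on $B'\setminus B(x'_j,r)$. On $B(x'_j,r)$ we have $|\mathcal L\Psi|\le A:=C\varepsilon r^{-2}$. Thus $v+(t_j/A)\Psi$ is a subsolution on $B'$.

Compare its value at a maximum point of $v$ on $\bar B_j$ with its values on $\partial B'$. Since $\bar B_j\subset\bar B(x'_j,2R\sqrt\varepsilon)$, we obtain

$$\frac{t_j}A\,(2^{-\gamma}-3^{-\gamma})\Big(\frac r{R\sqrt\varepsilon}\Big)^\gamma\le e^{-c_1/\varepsilon}.$$

It follows that

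$$\|\mathcal Lv\|_{s,\infty}\le C\varepsilon^{-s/2}(N+1)^{(\gamma+2+s)/d}e^{-c_1/\varepsilon}\le e^{-c/\varepsilon}$$

if $c$ is small. By the maximum principle, $|v|$ attains the value one in some $\bar B_j$. Lemma A.2(b) gives $|v|\ge\frac12$ on the corresponding $D_j$, so $\|v\|_{L^2}\ge c$. ∎

**Proof of Theorem 3.5.** (i) Choose one point in each anchoring set. If $K<K_0$, insert into (3.1) the function that Lemma C.1 provides for these points.

For general $K$, fix $r_0$ with $\bar B(y_1,r_0)\subset\Omega$. The interval $(\log\sqrt\varepsilon,\log r_0)$ contains an open subinterval $(t,t+L)$, with $L\ge c\ell/(K+1)$, that avoids $\log|x-y_1|$ for every chosen point $x$. As $\Lambda\ge1$, we may assume $L\ge1$. For a fixed bump $\phi\in C_c^\infty(0,1)$ of height one, put

$$v(x)=\phi\big((\log|x-y_1|-t)/L\big).$$

This function vanishes at the chosen points and on $\partial\Omega$. On its support, $|x-y_1|^2\ge\varepsilon$ and $|b|\le C|x-y_1|$, so $|\mathcal Lv|\le C/L$. Hence $\Lambda\ge L/C$.

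(ii) Take $v$ from Lemma C.1 with no collocation points. Since $\tanh$ networks are dense in $C^s(\overline\Omega)$ [8], some network $\tilde v$ satisfies $\|\tilde v-v\|_{s,\infty}\le e^{-c/\varepsilon}$. Put $u_\theta=\theta_1\tilde v+\theta_2$. Evaluation at a boundary point and at a maximum point of $|v|$ gives $\sigma_\theta\ge c$. So $\chi_\theta\le C\varepsilon^{-s}$ by (4.1). The first diagonal entry of $G_\lambda$ is at most $Ce^{-2c/\varepsilon}$, and the second is at least one. ∎

**Proof of Proposition 4.3.** If $n<K_0$, the solutions $\pm v\in\mathcal U$ of Lemma C.1 produce identical observations. Any estimate is at distance at least $\|v\|_{L^2}\ge c$ from one of them.

In general, take $v$ from Lemma C.1 with no label constraints. Put $t=\min\{1,e_{\rm bias}+\varsigma/(2\sqrt n)\}$, and consider $u^\star=\pm tv$ with biases $e_i=\mp\min\{t,e_{\rm bias}\}\,v(z_i)$. The collocation and boundary data coincide. The two label vectors have means at Euclidean distance at most $\varsigma$, so their laws are within $\frac12$ in total variation, by Pinsker's inequality. For one of the two signs, the error is therefore at least $t\|v\|_{L^2}$ with probability at least $\frac14$. ∎

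## Appendix D. Proofs of the Error Bounds

### D.1 Proof of Theorem 4.1

The idea is that a function with a small physics loss lies close to a fixed space of dimension at most $K$, so it can fit only $K$ components of the noise.

*Step 1: the finite-dimensional space.* By Theorem 3.3(i), $[\cdot]$ is a norm on $X=C^2(\overline\Omega)$ for which point evaluations are continuous. Fix $x_j\in D_j$, and let $X_0$ be the closed subspace of functions vanishing at these points. By Auerbach's lemma, $X/X_0$ has a basis of at most $K$ unit vectors whose coordinate functionals have norm one. Lift this basis to functions $\phi_j$ with $[\phi_j]\le2$, and let $S$ be their span.

Every $v\in X$ then splits as $v=\phi+w$, with $\phi\in S$, $w\in X_0$ and $[\phi]\le2K[v]$. By (3.1),

$$\|w\|_\infty\le[w]\le(1+2K)[v].\tag{D.1}$$

*Step 2: the noise.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the label values of functions in $S$. It is deterministic and has rank at most $K$. By Bernstein's inequality, every unit linear combination of the $\zeta_i$ has $L^q$ norm at most $C\varsigma q$. For $q\ge2$, Minkowski's inequality in $L^{q/2}$ then bounds the $L^q$ norms of $\|\zeta\|_{\rm FK}$ and $\|\Pi\zeta\|_{\rm FK}$ by $\varsigma q$ and $C\varsigma q\sqrt{K/n}$. Markov's inequality with $q=2+\log(2/\delta)$ shows that, with probability at least $1-\delta$,

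$$\|\zeta\|_{\rm FK}\le\nu,\qquad\|\Pi\zeta\|_{\rm FK}\le\nu\sqrt{K/n}.\tag{D.2}$$

*Step 3: the basic inequality.* Work on this event and that of Lemma B.1. With $v=u-u^\star$, the hypothesis reads

$$\mathcal E(v)+\lambda\|v-e-\zeta\|_{\rm FK}^2\le\lambda\|e+\zeta\|_{\rm FK}^2+\lambda\rho^2.\tag{D.3}$$

In particular, $\mathcal E(v)^{1/2}\le\sqrt\lambda\,(e_{\rm bias}+\nu+\rho)$. Since $h^{-d/2}\sqrt\lambda\le h^k$, Lemma B.1 gives $(1+2K)[v]\le C\omega$. By (D.1) and (D.2),

$$\langle v,\zeta\rangle_{\rm FK}=\langle v,\Pi\zeta\rangle_{\rm FK}+\langle w,(I-\Pi)\zeta\rangle_{\rm FK}\le\|v\|_{\rm FK}\,\nu\sqrt{K/n}+C\omega\nu .$$

Expanding the square in (D.3) now yields

$$\|v\|_{\rm FK}^2\le2\|v\|_{\rm FK}\big(e_{\rm bias}+\nu\sqrt{K/n}\big)+C\omega\nu+\rho^2 .$$

Hence $\|v\|_{\rm FK}\le2(e_{\rm bias}+\nu\sqrt{K/n})+C\sqrt{\omega\nu}+\rho$. Insert this into (B.1). ∎

### D.2 Proof of Theorem 4.2

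We apply Theorem 4.1 with $s=3$, $h=P^{-8}$ and $\rho=1/P$. Its conditions on $N$ and $\lambda$ hold for large $P$. Condition on data in its event, so that $|F(u^\star)|\le\sqrt\lambda$ by (D.2). It suffices to prove that, with probability at least $1-1/P$ over the initialization,

$$\mathcal R_\lambda(\theta_T)\le\mathcal R_\lambda(u^\star)+\lambda P^{-2},\qquad\|u_{\theta_T}\|_{3,\infty}\le P^5.\tag{D.4}$$

Indeed, $\|u^\star\|_{3,\infty}\le CP$, so (D.4) gives $M\le2P^5$ and $\omega\le CP^{-2}$.

*Step 1: an integral representation.* Extend $u^\star$ to $\mathbb R^d$ and write $u^\star(x)=\int\hat u(w)e^{iw\cdot x}dw$, with

$$\int|\hat u|^2(1+|w|)^{d+13}dw\le CP^2 .$$

By the Cauchy–Schwarz inequality, $\int|\hat u|(1+|w|)^3dw\le CP$.

Let $\Delta(t)=\tanh(t+1)-\tanh(t-1)$. This is the convolution of $\operatorname{sech}^2$ with $\mathbf 1_{[-1,1]}$. The Fourier transform of $\operatorname{sech}^2$ is positive, so $c_1=\int\Delta(t)e^{-it}dt$ is a positive multiple of $\sin1$. Since $\int\Delta(t+\beta)e^{-i\beta}d\beta=c_1e^{it}$,

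$$u^\star(x)=\iint\Gamma(w,\beta)\,\Delta(w\cdot x+\beta)\,dw\,d\beta,\qquad\Gamma=c_1^{-1}\operatorname{Re}\big(\hat u(w)e^{-i\beta}\big).$$

Put $L=P^{1/(d+9)}$. Let $\Gamma_L$ be $\Gamma$ restricted to $|\beta|\le|w|\sup_\Omega|x|+L$, and let $u_L$ be the corresponding integral. As $\Delta$ and its derivatives are $O(e^{-2|t|})$, we have $\|u_L-u^\star\|_{C^2}\le CPe^{-2L}$. Shifting $\beta$ gives

$$u_L(x)=\mathbb E_\pi\big[\varphi(w,\beta)\tanh(w\cdot x+\beta)\big],\qquad\varphi=\frac{\Gamma_L(w,\beta-1)-\Gamma_L(w,\beta+1)}{\pi(w,\beta)}.$$

On the support of $\varphi$ we have $|\beta|\le C(L+|w|)$, so

$$\mathbb E_\pi\big[\varphi^2(1+|w|)^4\big]\le C\int|\hat u|^2(1+|w|)^4(L+|w|)^{d+9}dw\le CP^3 .$$

*Step 2: a reference point.* Let $\bar\theta$ have the initial hidden weights and the output weights $\bar\alpha_i=m^{-1/2}\varphi(w_i,\beta_i)$. Then $u_{\bar\theta}$ is an average of $m$ independent terms with mean $u_L$, so $\mathbb E|F(\bar\theta)-F(u_L)|^2\le CP^3/m$. The density $\pi$ has a finite sixth moment. By Markov's inequality, with probability at least $1-1/P$,

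$$|\bar\theta-\theta_0|^2\le CP^4,\qquad|F(\bar\theta)-F(u_L)|^2\le\frac{CP^4}m,\qquad\frac1m\sum_i(1+|w_i|)^6\le CP .$$

For large $P$, it follows that $|F(\bar\theta)|\le|F(u^\star)|+\sqrt\lambda P^{-4}$.

*Step 3: bounds on a ball.* Let $\mathcal S=\bar B(\theta_0,P^4)$. Since $m\ge P^{24}$, the sixth-moment bound persists on $\mathcal S$ with a larger constant. In particular $\max_i(1+|w_i|)^2\le C(Pm)^{1/3}$ there. The Cauchy–Schwarz inequality gives $\|u_\theta\|_{3,\infty}\le C|\alpha|P^{1/2}\le P^5$ on $\mathcal S$.

A neuron $\tanh(w\cdot x+\beta)$ and its first two derivatives in $(w,\beta)$ have $C^2(\overline\Omega)$ norm at most $C(1+|w|)^2$. The parameter Hessian is block diagonal over neurons. Hence, on $\mathcal S$,

$$\|DF\|\le C\Big(\frac1m\sum_i(1+|w_i|)^4\Big)^{1/2}+C\frac{(Pm)^{1/3}}{\sqrt m}|\alpha|\le CP^{1/3},$$

$$\|D^2F\|\le C\frac{(Pm)^{1/3}}{\sqrt m}(1+|\alpha|)\le\sqrt\lambda P^{-12}.$$

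Consequently $|F|\le CP^{13/3}$, $|\nabla\mathcal R_\lambda|\le CP^{14/3}$ and $\|\nabla^2\mathcal R_\lambda\|\le P$ on $\mathcal S$.

For $\theta\in\mathcal S$, Taylor's formula gives $DF(\theta)(\theta-\bar\theta)=F(\theta)-Z$ with $|Z-F(\bar\theta)|\le2\sqrt\lambda P^{-4}$. Thus $|Z|^2\le\bar R:=\mathcal R_\lambda(u^\star)+\lambda P^{-3}$, where $\bar R\le2\lambda$. Therefore

$$\langle\nabla\mathcal R_\lambda(\theta),\theta-\bar\theta\rangle=2\langle F(\theta),F(\theta)-Z\rangle\ge\mathcal R_\lambda(\theta)-\bar R.\tag{D.5}$$

*Step 4: the iterates.* We show by induction that $|\theta_t-\theta_0|\le P^4/2$ for $t\le T$. Suppose that this holds up to time $t<T$. The next step has length at most $CP^{11/3}$, so $\theta_{t+1}\in\mathcal S$. The descent lemma gives

$$\mathcal R_\lambda(\theta_{t+1})\le\mathcal R_\lambda(\theta_t)-\frac1{2P}|\nabla\mathcal R_\lambda(\theta_t)|^2 .$$

Combining this with (D.5),

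$$|\theta_{t+1}-\bar\theta|^2\le|\theta_t-\bar\theta|^2-\frac2P\big(\mathcal R_\lambda(\theta_{t+1})-\bar R\big).\tag{D.6}$$

Summation gives $|\theta_{t+1}-\bar\theta|^2\le CP^4+2T\bar R/P\le CP^7$, which closes the induction for large $P$.

Finally, the losses decrease, so summing (D.6) over all $T$ steps yields

$$\mathcal R_\lambda(\theta_T)\le\bar R+\frac{P|\theta_0-\bar\theta|^2}{2T}\le\mathcal R_\lambda(u^\star)+C\lambda P^{-3}.$$

Since $\theta_T\in\mathcal S$, both parts of (D.4) hold. ∎
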